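# The second semidefinite bound is tight up to a polynomial factor for codes avoiding a large even distance

Claude

*Autonomous unpublished manuscript*

**Abstract** We study binary codes of length $n$ in which a given even distance $d\ge n/2$ does not occur. We prove that the second bound in Lasserre's hierarchy, which is computable in time polynomial in $n$ by a result of Laurent, exceeds the maximum size of such a code by a factor of at most $8n^{21}$. In particular it has the correct exponential growth rate. For the orthogonality graph ($d=n/2$, with $4\mid n$) the bound is $(4/3^{3/4})^n=(1.754\ldots)^n$ up to a polynomial factor, whereas the first bound is $2^n/n$. For the Frankl–Rödl graphs it certifies that stable sets have vanishing density whenever this is true. We obtain similar results for codes of given diameter, and for set systems avoiding one intersection size $t\le n/6$. Some restriction on the forbidden distances is needed: we give a set of distances for which every fixed level of the hierarchy is off by an exponential factor.

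**Keywords** Stability number · Forbidden distance · Orthogonality graph · Semidefinite programming · Sums of squares

**Mathematics Subject Classification** 90C22 · 05D05 · 94B65

## 1 Introduction

We are interested in the largest size of a binary code of length $n$ whose distances avoid a set $D\subseteq\{1,\ldots,n\}$. This is the stability number of the graph $\mathcal G(n,D)$ on $\{0,1\}^n$ in which two words are adjacent when their Hamming distance lies in $D$. For $d$ even and larger than $n/2$, the graphs $\mathcal G(n,\{d\})$ are called Frankl–Rödl graphs. For $4\mid n$, the graph $\Omega(n):=\mathcal G(n,\{n/2\})$ is the orthogonality graph.

Lasserre's construction [14] gives upper bounds $\ell^{(1)}(\mathcal G)\ge\ell^{(2)}(\mathcal G)\ge\cdots$ for the stability number $\alpha(\mathcal G)$ of a graph $\mathcal G$. The $k$th bound corresponds to sum-of-squares certificates of degree $2k$. Laurent [15] proved that, for the graphs of the coding problem, each fixed level can be computed to any precision in time polynomial in $n$. Her proof uses only the symmetry of the cube and applies to every $\mathcal G(n,D)$. This raises the question whether a fixed level can find the true growth rate of $\alpha$ in cases where the first level misses it.

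The orthogonality graph, with which [15] concludes, is a natural test. Delsarte's bound for it is $2^n/n$ [2]. The three-point bounds of Schrijver [18] and Laurent are exact for $n=16$, but not for $n=20$ or $n=24$ [2,9]. Ihringer and Tanaka [9] report that the four-point bound of [8] is exact for $n=24$, and they ask what the hierarchy gives for other $n$. Frankl and Rödl [5] proved combinatorially that $\alpha(\Omega(n))$ is an exponentially small fraction of $2^n$. When $n/4$ is a prime power, the value $\alpha(\Omega(n))=4\sum_{i<n/4}\binom{n-1}{i}$ was obtained in [4,9] by rank arguments modulo a prime, in the manner of Frankl and Wilson [6].

The Frankl–Rödl graphs, with $d=(1-\gamma)n$, are standard hard instances for semidefinite relaxations of coloring and vertex cover. For suitable $\gamma\to0$ they resist a growing number of Lovász–Schrijver iterations [7]. The closest earlier work we know is that of Kauers et al. [11]. For fixed $\gamma\le1/4$, they certify $\alpha=o(2^n)$ in degree $4\lceil 1/(4\gamma)\rceil$. They also raise the possibility that no fixed degree suffices when $\gamma$ is of order $\sqrt{(\log n)/n}$.

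Our main result (Theorem 1 in Sect. 3.3) is that, for every even $d$ with $n/2\le d\le n$,

$$\binom{n}{d/2-1}\le\alpha(\mathcal G(n,\{d\}))\le\ell^{(2)}(\mathcal G(n,\{d\}))\le 8n^{21}\binom{n}{d/2-1}.$$

Thus constraints on four words already determine the exponent, and no arithmetic condition on $d/2$ is needed. In the same range of $d$, we show that $\ell^{(2)}=o(2^n)$ if and only if $\alpha=o(2^n)$, which excludes the possibility raised in [11]. These consequences are collected in Sect. 3.4, together with one for forbidden intersections. In Sect. 3.5 we show that no fixed level has the correct exponent for all sets $D$.

The proof has two parts. The first is a Cauchy–Schwarz inequality that can be iterated indefinitely without raising the degree. It gives the exact exponent when all large distances are forbidden (Sect. 2.2). However, it changes distances by large amounts and so jumps over a single forbidden one. The second part replaces this jump by steps that change the distance by $0$ or $2$, with only a polynomial loss in total.

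Some of the ideas have precedents. Our use of Cauchy–Schwarz after splitting the coordinates is related to the dependent random choice argument of Keevash and Long [12]. The sets over which we average are the constant-distance code pairs of Ahlswede et al. [1]. Examining such product sets one coordinate at a time is familiar from the work of Razborov [17] and of Kaibel and Weltge [10] on disjointness.

**Some notation** Words are added modulo 2, $e_i$ is the $i$th unit vector, and $\mathbf 1$ is the all-ones word. The *agreement* of two words is the number of positions in which they are equal. We write $H$ for the binary entropy function and use the standard facts

$$\inf_{\lambda>0}e^{-\lambda h}(2\cosh\lambda)^n=2^{nH\left(\frac{n-h}{2n}\right)}\quad(0<h\le n),\qquad 2^{nH(R/n)}\le(n+1)\binom nR. \tag{1}$$

## 2 Preliminaries

### 2.1 The moment bounds

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph, and let $y$ be a real vector indexed by the subsets of $\mathcal V$ of size at most $2k$. Set $M_k(y):=(y_{I\cup J})_{|I|,|J|\le k}$. As in [15],

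$$\ell^{(k)}(\mathcal G):=\max\sum_{v\in\mathcal V}y_{\{v\}}\quad\text{s.t.}\quad M_k(y)\succeq0,\quad y_\emptyset=1,\quad y_{\{v,w\}}=0\ \ (vw\in\mathcal E). \tag{2}$$

Take $k=2$ and $\mathcal G=\mathcal G(n,D)$. The automorphism group of the cube is generated by translations and coordinate permutations. By averaging, we may fix an optimal $y$ that is invariant under this group.

Introduce commuting indeterminates $X_v$ for $v\in\{0,1\}^n$. Define a linear functional $L$ on polynomials of degree at most 4 by

$$L(X_{v_1}\cdots X_{v_r}):=y_{\{v_1,\ldots,v_r\}}.$$

Then $\langle p,q\rangle:=L(pq)$ is a positive semidefinite form on polynomials of degree at most 2. We write $\|p\|^2:=\langle p,p\rangle$. Since $\|1\|=1$, we have

$$L(p)^2\le\|p\|^2. \tag{3}$$

For words $v,w$ with agreement $j$, put

$$p_j:=L(X_vX_w)=\|X_vX_w\|^2.$$

By (3), $0\le p_j\le1$. Moreover $p_j=0$ when $n-j\in D$, and $\ell^{(2)}(\mathcal G(n,D))=2^np_n$.

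### 2.2 A doubling argument

**Lemma 1** *Let $A,B\ge1$ and $h>0$. Suppose that $r:(0,\infty)\to[0,\infty)$ satisfies*

$$r(\lambda)\le(\cosh\lambda)^{-h},\qquad r(\lambda)^2\le AB^{1-1/\cosh2\lambda}\,r(2\lambda)$$

*for all $\lambda>0$. Then $r(\lambda)\le AB^{\min(1,3\lambda)}e^{-\lambda h}$.*

*Proof* Put $\theta_s:=2^{-s}(1-1/\cosh(2^s\lambda))$. Iterating the second inequality $q$ times and then using the first gives

$$r(\lambda)\le AB^{\theta_1+\cdots+\theta_q}\,(\cosh(2^q\lambda))^{-h/2^q}.$$

The last factor tends to $e^{-\lambda h}$. We have $\theta_s\le\min(2^{-s},2^{s-1}\lambda^2)$, so $\sum_s\theta_s\le1$. Splitting the sum according to whether $2^{-s}\le\lambda/\sqrt2$ gives two geometric series, each at most $\sqrt2\lambda$. Hence also $\sum_s\theta_s\le3\lambda$. □

As a first application, the second level recovers the exponent in Kleitman's diameter theorem [13].

**Proposition 1** *If $D=\{\Delta+1,\ldots,n\}$ with $0\le\Delta<n$, then $\ell^{(2)}(\mathcal G(n,D))\le2^{nH(\Delta/(2n))}$.*

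*Proof* Let $q$ be the average of $X_{(v,\mathbf 0)}X_{(v,\mathbf 1)}$ over $v\in\{0,1\}^j$. Then $L(q)=p_j$. After regrouping the factors, $\|q\|^2$ is the average over $v,w$ of

$$\langle X_{(v,\mathbf 0)}X_{(w,\mathbf 1)},\,X_{(w,\mathbf 0)}X_{(v,\mathbf 1)}\rangle.$$

By (3) and Cauchy–Schwarz,

$$p_j^2\le2^{-j}\sum_i\binom ji p_i. \tag{4}$$

Set $r(\lambda):=\max_j p_j(\cosh\lambda)^{-j}$. As $(1+\cosh2\lambda)/2=\cosh^2\lambda$, relation (4) gives $r(\lambda)^2\le r(2\lambda)$. Since $p_j=0$ for $j<n-\Delta$, Lemma 1 applies with $A=B=1$ and $h=n-\Delta$. Thus $p_n\le e^{-\lambda h}\cosh^n\lambda$, and (1) concludes the proof. □

## 3 The second bound for one forbidden distance

### 3.1 Averaging at constant distance

For $0\le m\le n/2$ and $v,w\in\{0,1\}^{n-2m}$, define

$$u_m(v,w):=4^{-m}\Big(\sum_{z\in\{00,11\}^m}X_{(v,z)}\Big)\Big(\sum_{z'\in\{01,10\}^m}X_{(w,z')}\Big). \tag{5}$$

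If $v,w$ have agreement $a$, then every monomial in (5) comes from a pair with agreement exactly $a+m$. Hence

$$L(u_m(v,w))=p_{a+m}. \tag{6}$$

The inner product $\langle u_m(v,w),u_m(v',w')\rangle$ is unchanged by each of the following operations:

(i) applying one automorphism of $\{0,1\}^{n-2m}$ to all four words;

(ii) exchanging $w$ and $w'$;

(iii) exchanging $v$ with $w$ and $v'$ with $w'$.

Here (i) follows from the invariance of $y$, and (ii) from commutativity. For (iii), translate by the word $(\mathbf 0,01,\ldots,01)$. We also have

(iv) $u_{m+1}(v,w)$ is the average of the four vectors $u_m((v,z),(w,z'))$ with $z\in\{00,11\}$ and $z'\in\{01,10\}$.

We call any family of vectors with properties (i)–(iv) a *layered system*. If $(u_m)$ is a layered system, then so is its *reflection*

$$\tilde u_m(v,w):=u_m(v,w+\mathbf 1).$$

Indeed, translation by $\mathbf 1$ commutes with all automorphisms and preserves $\{01,10\}$.

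Consider a layered system, and let $v,w\in\{0,1\}^{n-2m}$ agree in $a$ positions. Throughout, $b:=n-2m-a$ denotes the number of positions where they differ. Put

$$Z_m(a):=\|u_m(v,w)\|^2,\qquad S_m(a):=\langle u_m(v,w),u_m(v+e_i+e_l,w)\rangle.$$

In the second definition $a,b\ge1$, and $v,w$ agree at $i$ and differ at $l$. By (i), neither number depends on the choices made. Cauchy–Schwarz and (iv) give

$$S_m(a)\le Z_m(a),\qquad Z_{m+1}(a-1)\le Z_m(a). \tag{7}$$

The next lemma refines (7). Its essential feature is that it involves only the total agreements $a+m$ and $a+m-2$.

**Lemma 2** *Let $a\ge3$ and $b\ge1$, and write*

$$Z=Z_m(a),\quad S=S_m(a),\quad Z'=Z_m(a-2),\quad S'=S_m(a-2),\quad Z^+=Z_{m+1}(a-1).$$

*There is a real number $P$ such that, for every $\tau>0$,*

$$2P\le\tau\,\frac{(b-1)S+Z}{b}+\frac1\tau\,\frac{(a-2)S'+Z'}{a-1}, \tag{8}$$

$$4(1+\tau)S\le(1+\tau)^2Z+\Big(1-\frac1a\Big)(2S+2P)+\frac{4Z}a, \tag{9}$$

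$$2(1+2\tau)(4Z^+-Z)\le(1+2\tau)^2Z+\Big(1-\frac1a\Big)(2S+6P+Z')+\frac{9Z}a. \tag{10}$$

*Proof* We omit the subscript $m$. Fix $v,w$ with agreement $a$, and a position $l$ where they differ. For each position $i$ where they agree, put $v^i:=v+e_i+e_l$ and $w^i:=w+e_i+e_l$. Set

$$u:=u(v,w),\qquad \alpha_i:=u(v^i,w),\qquad\beta_i:=u(v,w^i),\qquad\gamma_i:=u(v^i,w^i).$$

All these vectors have squared norm $Z$. By (i) and (iii),

$$\langle u,\alpha_i\rangle=\langle u,\beta_i\rangle=\langle\alpha_i,\gamma_i\rangle=\langle\beta_i,\gamma_i\rangle=S.$$

By (ii), $\langle\alpha_i,\beta_i\rangle=\langle u,\gamma_i\rangle$. Hence (iv) gives

$$4Z^+=\tfrac14\|u+\alpha_i+\beta_i+\gamma_i\|^2=Z+\langle u,\alpha_i+\beta_i+\gamma_i\rangle. \tag{11}$$

For distinct agreeing positions $i,j$, define $P:=\langle u(v,w),u(v^i,w^j)\rangle$. By (i), this number is independent of all choices. We claim that

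$$\langle\alpha_i,\alpha_j\rangle=\langle\beta_i,\beta_j\rangle=S,\qquad\langle\gamma_i,\gamma_j\rangle\le Z',\qquad\langle\alpha_i,\beta_j\rangle=\langle\alpha_i,\gamma_j\rangle=\langle\beta_i,\gamma_j\rangle=P. \tag{12}$$

The words $v^j,w$ differ at $j$ and agree at $i$ and $l$. Moreover $v^i=v^j+e_i+e_j$ and $w^j=w+e_l+e_j$. Taking $(v^j,w)$ as the base pair therefore gives $\langle\alpha_i,\alpha_j\rangle=S$ and, using (ii),

$$\langle\alpha_i,\gamma_j\rangle=\langle u(v^j,w),u(v^i,w^j)\rangle=P.$$

The corresponding statements for $\beta$ follow from (iii), and $\langle\alpha_i,\beta_j\rangle=P$ follows from (ii). Finally, $\langle\gamma_i,\gamma_j\rangle=\langle u(v^i,w^j),u(v^j,w^i)\rangle$ by (ii), and both pairs on the right have agreement $a-2$. This proves (12).

Let $\alpha,\beta,\gamma$ be the averages of $\alpha_i,\beta_i,\gamma_i$ over the $a$ choices of $i$. Expand

$$\|(1+\tau)u-\alpha-\beta\|^2\ge0,\qquad\|(1+2\tau)u-\alpha-\beta-\gamma\|^2\ge0.$$

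Use (11) and (12), and bound the diagonal terms by $\|\alpha_i+\beta_i\|^2\le4Z$ and $\|\alpha_i+\beta_i+\gamma_i\|^2\le9Z$. This gives (9) and (10).

For (8), take a new pair $v,w$ that agrees on a set $A$ of $a-1$ positions and differs on $B\cup\{l\}$, where $|B|=b$ and $l\notin B$. Put

$$q:=\frac1b\sum_{j\in B}u(v,w+e_j),\qquad q':=\frac1{a-1}\sum_{i\in A}u(v+e_i+e_l,w+e_l).$$

Each term of the first sum has inner product $P$ with each term of the second, so $\langle q,q'\rangle=P$. Distinct terms of the first sum have inner product $S$, and distinct terms of the second have inner product $S'$. Thus (8) is the inequality $2\langle q,q'\rangle\le\tau\|q\|^2+\tau^{-1}\|q'\|^2$. □

### 3.2 A one-sided comparison

We now show that a bound valid on one side of a forbidden agreement propagates through the layers on that side. Each averaged pair of coordinates replaces a factor $c$ by $(1+c)/2$. This is the same gain that (4) provides for each coordinate.

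**Proposition 2** *Let $n\ge2$ and consider a layered system with $Z_0(h)=0$. Call $(m,a)$ admissible if $0\le a\le n-2m$, $a+m\ge h$ and $a+m\equiv h\pmod2$. Let $c\ge1$ and $C\ge0$, and assume that $Z_0(a)\le Cc^a$ whenever $(0,a)$ is admissible. Then, for all admissible $(m,a)$,*

$$Z_m(a)\le C\,n^{20(1-1/c)}\,c^a\Big(\frac{1+c}2\Big)^m.$$

*Proof* We may assume $C>0$. Put $t:=1/c$ and $\varepsilon:=1-t$. To absorb the terms of order $1/a$ and $1/b$ in Lemma 2, we introduce the weights

$$\kappa_s:=\min(1,10/s),\qquad\omega_s:=1+\varepsilon\kappa_s,\qquad\pi_s:=\omega_1\cdots\omega_s,$$

where $\kappa_0=\pi_0=1$. Since $\sum_{s=1}^n\kappa_s\le10\ln n$, we have $1\le\pi_s\le n^{10\varepsilon}$ for $s\le n$. It therefore suffices to prove

$$Z_m(a)\le z_m(a):=\frac{Cn^{20\varepsilon}}{\pi_a\pi_b}\,c^a\Big(\frac{1+c}2\Big)^m \tag{13}$$

for admissible $(m,a)$. For $m=0$ this follows from the hypothesis.

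Fix $m$ and assume (13) for this $m$. For $a,b\ge1$ put

$$\tau_a:=t\omega_{a-1},\qquad\rho_a:=\frac{1+\tau_a}2,\qquad\delta_a:=\frac{\varepsilon}{\min(a,b)}.$$

Then $t\le\tau_a\le1$. The definition of $z_m$ gives

$$\frac{z_m(a-2)}{z_m(a)}\le\tau_a^2\quad(a\ge2),\qquad\frac{z_{m+1}(a-1)}{z_m(a)}=\frac{1+t}2\,\omega_a\omega_b. \tag{14}$$

We prove by induction on $a$ that, for admissible $(m,a)$ with $a,b\ge1$,

$$S_m(a)\le(\rho_a+5\delta_a)z_m(a),\qquad Z_{m+1}(a-1)\le z_{m+1}(a-1). \tag{15}$$

The second inequality gives (13) for $m+1$.

If $a+m=h$, then $Z_m(a)\le Z_0(h)=0$ by (7), and (15) follows. If $\min(a,b)\le10$, then $\rho_a+5\delta_a\ge1$ and

$$\frac{1+t}2\,\omega_a\omega_b\ge(1-\varepsilon/2)(1+\varepsilon)\ge1.$$

So (15) follows from (7) in this case too.

Assume now that $a+m>h$ and $a,b\ge11$. Then $(m,a-2)$ is admissible. Write $\tau,\rho,\delta$ for $\tau_a,\rho_a,\delta_a$. Since $s\kappa_s$ is nondecreasing, $\kappa_{a-3}-\kappa_{a-1}\le2/(a-1)$. Consequently

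$$\rho_{a-2}\le\rho+\tfrac{11}{10}\delta,\qquad\delta_{a-2}\le\tfrac{11}9\delta.$$

Divide all quantities in Lemma 2 by $z_m(a)$. By (14) and the induction hypotheses,

$$Z\le1,\qquad Z'\le\tau^2,\qquad S'\le\tau^2(\rho+8\delta).$$

Let $\eta:=\max(0,S-\rho)$. As $1-\rho\le\varepsilon/2$, inequality (8) gives

$$2P\le\tau(\rho+\eta+\delta)+\tau(\rho+9\delta)=\tau(1+\tau+\eta+10\delta). \tag{16}$$

Hence $2S+2P\le(1+\tau)^2+(2+\tau)\eta+10\tau\delta$. Substituting in (9), and using $4-(1+\tau)^2\le4\varepsilon$, we obtain

$$4(1+\tau)S\le2(1+\tau)^2+(2+\tau)\eta+(4+10\tau)\delta.$$

If $\eta>0$, the left side equals $2(1+\tau)^2+4(1+\tau)\eta$. So in all cases

$$(2+3\tau)\eta\le(4+10\tau)\delta. \tag{17}$$

In particular $\eta\le5\delta$, which is the first inequality in (15).

Next, (16) and (17) give

$$2S+6P+Z'\le(1+2\tau)^2+(2+3\tau)\eta+30\tau\delta\le(1+2\tau)^2+(4+40\tau)\delta.$$

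Substituting in (10), and using $9-(1+2\tau)^2\le12\varepsilon$, we obtain

$$8(1+2\tau)Z^+\le2(1+2\tau)+2(1+2\tau)^2+(16+40\tau)\delta.$$

Thus $Z^+\le\rho+3\delta$. Finally,

$$\rho=\frac{1+t}2+\frac{5t\varepsilon}{a-1}\le\frac{1+t}2+\frac{5t\varepsilon}a+\frac{\varepsilon}{2a},$$

and therefore

$$\frac{1+t}2\,\omega_a\omega_b\ge\frac{1+t}2+5(1+t)\varepsilon\Big(\frac1a+\frac1b\Big)\ge\rho+\frac92\,\delta\ge Z^+.$$

By (14), this is the second inequality in (15). □

### 3.3 The main theorem

**Theorem 1** *Let $D\subseteq\{1,\ldots,n\}$ contain an even number, and assume that the smallest even element $d$ of $D$ satisfies $d\ge n/2$. Put $R:=d/2-1$. Then*

$$\binom nR\le\alpha(\mathcal G(n,D))\le\ell^{(2)}(\mathcal G(n,D))\le4n^{20}\,2^{nH(R/n)}\le8n^{21}\binom nR. \tag{18}$$

*If moreover $n-d>60\ln n$, then*

$$\ell^{(2)}(\mathcal G(n,D))\le2^{n+2}\exp\Big(-\frac{(n-d-60\ln n)^2}{2n}\Big). \tag{19}$$

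*Proof* The words of weight $R$ have even pairwise distances smaller than $d$. They form a stable set, which gives the lower bound.

Put $h:=n-d$. Then $h\le n/2$, $h\equiv n\pmod 2$ and $p_h=0$. Let $J$ be the set of $j\in\{0,\ldots,n\}$ with $j\equiv h\pmod2$ and $j\ne h$. Define

$$\varphi(j):=\begin{cases}j&\text{if }j>h,\\ n-j&\text{if }j<h,\end{cases}\qquad r(\lambda):=\max_{j\in J}\,p_j(\cosh\lambda)^{-\varphi(j)}.$$

Since $h\le n/2$, we have $\varphi(j)\ge h+2$ on $J$. Hence $r(\lambda)\le(\cosh\lambda)^{-(h+2)}$.

Fix $\lambda>0$, and put $c:=\cosh2\lambda$ and $K:=n^{20(1-1/c)}r(2\lambda)$. Let $Z_m(a)$ refer to the system (5), and suppose that $a+m\equiv h\pmod2$. Proposition 2, with $C=r(2\lambda)$, gives

$$Z_m(a)\le Kc^a\Big(\frac{1+c}2\Big)^m\qquad\text{if }a+m\ge h. \tag{20}$$

The reflected system has $\tilde Z_m(b)=Z_m(a)$ and $\tilde Z_0(d)=0$. It also satisfies $\tilde Z_0(j)=p_{n-j}\le r(2\lambda)c^j$ for even $j\ge d$. Applying Proposition 2 to it gives

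$$Z_m(a)\le Kc^b\Big(\frac{1+c}2\Big)^m\qquad\text{if }a+m\le h. \tag{21}$$

We claim that

$$p_j^2\le4K\Big(\frac{1+c}2\Big)^{\varphi(j)}\qquad(j\in J). \tag{22}$$

If $h<j\le n/2$, then $p_j^2\le Z_j(0)$ by (3) and (6), and (20) proves the claim.

Otherwise $j>n/2$ or $j<h$. Put $m:=\min(j,n-j)$ and $N:=n-2m$. Then $N\ge1$ and $m+N=\varphi(j)$. Let $\sigma\in\{0,1\}^N$ be $\mathbf 0$ if $j>n/2$, and $\mathbf 1$ if $j<h$. Let $q$ be the average of $u_m(v,v+\sigma)$ over the words $v\in\{0,1\}^N$ of even weight. By (6), $L(q)=p_j$.

Let $v,w$ be independent uniform words of even weight, and let $a$ be the agreement of $v$ and $w+\sigma$. By (3) and (ii),

$$p_j^2\le\|q\|^2=\mathbb E\,\langle u_m(v,w+\sigma),u_m(w,v+\sigma)\rangle\le\mathbb E\,Z_m(a).$$

We always have $a+m\equiv j\equiv h\pmod2$, and each value of $a$ has probability at most $2^{1-N}\binom Na$. Therefore (20) and (21) give

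$$p_j^2\le K\Big(\frac{1+c}2\Big)^m\,2^{1-N}\sum_a\binom Na\big(c^a+c^{N-a}\big)=4K\Big(\frac{1+c}2\Big)^{m+N}.$$

This proves (22).

Since $(1+c)/2=\cosh^2\lambda$, relation (22) says that

$$r(\lambda)^2\le4n^{20(1-1/\cosh2\lambda)}\,r(2\lambda).$$

We apply Lemma 1 with $A=4$, $B=n^{20}$, and $h+2$ in place of $h$. As $n\in J$ and $\varphi(n)=n$, we get

$$\ell^{(2)}(\mathcal G(n,D))=2^np_n\le4n^{20\min(1,3\lambda)}\,e^{-\lambda(h+2)}(2\cosh\lambda)^n.$$

Now (18) follows from (1). For (19), use $\cosh\lambda\le e^{\lambda^2/2}$ and take $\lambda=(h-60\ln n)/n$. □

The proof does not use the additional linear inequalities that define the stronger bound $\ell_+^{(2)}$ of [15]. We have not tried to optimize the polynomial factor.

### 3.4 Some consequences

Taking $d=n/2$ in Theorem 1, and noting that $2^{H(1/4)}=4/3^{3/4}$, we obtain the following.

**Corollary 1** *For $n$ divisible by 4, both $\alpha(\Omega(n))$ and $\ell^{(2)}(\Omega(n))$ are within a factor $n^{O(1)}$ of $(4/3^{3/4})^n$.*

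When $d$ is close to $n$, the estimate (19) is the more precise one.

**Corollary 2** *Let $d=(1-\gamma)n$ be even, where $\gamma=\gamma(n)\in[0,1/2]$, and put $\mathcal G:=\mathcal G(n,\{d\})$. As $n\to\infty$,*

$$\ell^{(2)}(\mathcal G)=o(2^n)\iff\alpha(\mathcal G)=o(2^n)\iff\gamma\sqrt n\to\infty.$$

*Proof* The first condition implies the second. The ball of radius $d/2-1$ is stable, so the second implies the third by the central limit theorem. The third implies the first by (19). □

Thus, whenever the vertex covers of these graphs must contain almost all vertices, the second level certifies it.

We turn to the forbidden intersection problem of Erdős, treated in [5]. Let $\mathcal I(n,t)$ be the graph on the subsets of $\{1,\ldots,n\}$ in which distinct sets are adjacent when they share exactly $t$ elements.

**Corollary 3** *If $n\ge2$ and $0\le t\le n/6$, then $\ell^{(2)}(\mathcal I(n,t))\le16n^{22}\,\alpha(\mathcal I(n,t))$.*

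*Proof* Feasible solutions of (2) can be restricted to an induced subgraph, and can be extended from one by zeros. So $\ell^{(2)}$ is subadditive over partitions of the vertex set, and does not increase on passing to an induced subgraph.

Put $s_0:=\lfloor(n+t)/2\rfloor+1$ and $B:=\binom n{s_0}$. The sets of size $s_0$ form a stable set, so $\alpha(\mathcal I(n,t))\ge B$. Consider the layer of sets of size $s$. If $s\ge s_0$ or $s\le n-s_0$, it has at most $B$ elements.

Otherwise the layer is an induced subgraph of $\mathcal G(n,\{d\})$ with $d=2(s-t)$. Here $n/2\le n-3t\le d\le n$ and $d/2-1\le n-s_0$. By (18), the layer contributes at most $8n^{21}B$. Summing over the $n+1$ layers gives the result. □

### 3.5 Other sets of distances

The conclusion $\ell^{(2)}\le n^{O(1)}\alpha$ does not extend to all sets $D$, even if the second level is replaced by any fixed level. The feasible solution below is of the type introduced by Feige and Krauthgamer [3] for random graphs and analysed in Lasserre's hierarchy by Meka et al. [16].

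**Proposition 3** *Let $D$ consist of all distances not congruent to 2 modulo 4. Then $\alpha(\mathcal G(n,D))\le n+2$. For each fixed $k$ there is $c_k>0$ such that $\ell^{(k)}(\mathcal G(n,D))\ge c_k2^{n/(2k)}$ for all large $n$.*

*Proof* Translate a stable set $\mathcal C$ so that it contains $\mathbf 0$. Its other words have even weights and odd pairwise intersections. Their Gram matrix over $\mathbb F_2$ is the all-ones matrix minus the identity, and has rank at least $|\mathcal C|-2$. Hence $|\mathcal C|\le n+2$.

Let $E$ be the space of even-weight words supported on the first $n'$ positions, where $n'\in\{n-1,n\}$ is odd. Then $|E|\ge2^{n-2}$. The function $Q(v):=|v|/2\bmod2$ is a quadratic form on $E$, and its polar form $v\cdot w$ is nondegenerate.

Let $M$ be an integer, to be chosen below. For $S\subseteq\{1,\ldots,M\}$ with $|S|\le2k$, let $\Gamma_S\subseteq E^S$ consist of the linearly independent tuples with $Q(v_s)=1$ and $v_s\cdot v_{s'}=1$ for $s\ne s'$. Each such tuple is a stable set.

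Every nonzero combination of the forms $Q(v_s)$ and $v_s\cdot v_{s'}$ has rank at least $\dim E$, and hence bias at most $|E|^{-1/2}$. Linear dependence has probability at most $4^k/|E|$. So for large $n$ the density of $\Gamma_S$ is bounded below in terms of $k$. By Witt's extension theorem, the isometry group of $Q$ is transitive on $\Gamma_S$. Thus the restriction maps $\Gamma_S\to\Gamma_U$, for $U\subseteq S$, have fibres of equal size, and the uniform distributions on the sets $\Gamma_S$ are consistent.

For functions $f$ on $\Gamma_S$ and $g$ on $\Gamma_T$, with $|S|,|T|\le k$, let $\langle f,g\rangle$ be the mean of $fg$ on $\Gamma_{S\cup T}$. Extend this form bilinearly. Let $W_S$ be the space of functions on $\Gamma_S$ orthogonal to all functions of a proper subset of the coordinates. Every function on $\Gamma_S$ is a sum of elements of the spaces $W_U$ with $U\subseteq S$. We claim that

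$$|\langle f,g\rangle|\le C_k|E|^{-1/2}\,\|f\|\,\|g\|\qquad(f\in W_S,\ g\in W_T,\ S\ne T), \tag{23}$$

where $C_k$ depends only on $k$.

If one of $S,T$ contains the other, the left side is zero. Otherwise fix the coordinates in $S\cap T$, and extend $f$ and $g$ by zero to $E^{S\setminus T}$ and $E^{T\setminus S}$. Both extensions have mean zero. Up to a factor bounded in terms of $k$, the conditional mean of $fg$ is the uniform mean of $fg$ times two indicators: that of linear independence, and that of the equations $v_s\cdot v_{s'}=1$ for $s\in S\setminus T$, $s'\in T\setminus S$.

By Cauchy–Schwarz, dropping the first indicator changes this mean by at most $2^k|E|^{-1/2}$ times the product of the conditional norms. Expand the second indicator in characters. The trivial character contributes zero. Every other one comes from a bilinear form of rank at least $\dim E$, so it contributes at most $|E|^{-1/2}$ times that product. Averaging over the fixed coordinates proves (23).

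Take $M$ maximal with $(M+1)^kC_k|E|^{-1/2}\le1$. By (23), the form $\langle\cdot,\cdot\rangle$ is positive semidefinite. For sets $I$ of at most $2k$ words, define

$$y_I:=\sum_{|S|=|I|}\Pr_{\Gamma_S}\big(\{v_s:s\in S\}=I\big).$$

Then $M_k(y)$ is the Gram matrix of the corresponding sums of indicator functions. Also $y_\emptyset=1$, and $y$ vanishes on edges. So $y$ is feasible for (2), with objective value $M\ge c_k2^{n/(2k)}$. □

Our results do not determine the growth rate of $\ell^{(2)}(\mathcal G(n,\{d\}))$ for even $d<n/2$. They also leave open whether the equality with $\alpha(\Omega(n))$ reported in [9] for $n=24$ persists for larger $n$.

## References

1. Ahlswede, R., El Gamal, A., Pang, K.F.: A two-family extremal problem in Hamming space. Discrete Math. **49**, 1–5 (1984)
2. De Klerk, E., Pasechnik, D.V.: A note on the stability number of an orthogonality graph. Eur. J. Combin. **28**, 1971–1979 (2007)
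3. Feige, U., Krauthgamer, R.: The probable value of the Lovász–Schrijver relaxations for maximum independent set. SIAM J. Comput. **32**, 345–370 (2003)
4. Frankl, P.: Orthogonal vectors in the $n$-dimensional cube and codes with missing distances. Combinatorica **6**, 279–285 (1986)
5. Frankl, P., Rödl, V.: Forbidden intersections. Trans. Amer. Math. Soc. **300**, 259–286 (1987)
6. Frankl, P., Wilson, R.M.: Intersection theorems with geometric consequences. Combinatorica **1**, 357–368 (1981)
7. Georgiou, K., Magen, A., Pitassi, T., Tourlakis, I.: Integrality gaps of $2-o(1)$ for vertex cover SDPs in the Lovász–Schrijver hierarchy. SIAM J. Comput. **39**, 3553–3570 (2010)
8. Gijswijt, D.C., Mittelmann, H.D., Schrijver, A.: Semidefinite code bounds based on quadruple distances. IEEE Trans. Inform. Theory **58**, 2697–2705 (2012)
9. Ihringer, F., Tanaka, H.: The independence number of the orthogonality graph in dimension $2^k$. Combinatorica **39**, 1425–1428 (2019)
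10. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
11. Kauers, M., O'Donnell, R., Tan, L.-Y., Zhou, Y.: Hypercontractive inequalities via SOS, and the Frankl–Rödl graph. Discrete Anal. 2016:4 (2016)
12. Keevash, P., Long, E.: Frankl–Rödl-type theorems for codes and permutations. Trans. Amer. Math. Soc. **369**, 1147–1162 (2017)
13. Kleitman, D.J.: On a combinatorial conjecture of Erdős. J. Combin. Theory **1**, 209–214 (1966)
14. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. Lecture Notes in Computer Science **2081**, 293–303 (2001)
15. Laurent, M.: Strengthened semidefinite programming bounds for codes. Math. Program. Ser. B **109**, 239–261 (2007)
16. Meka, R., Potechin, A., Wigderson, A.: Sum-of-squares lower bounds for planted clique. In: Proc. 47th ACM Symposium on Theory of Computing, 87–96 (2015)
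17. Razborov, A.A.: On the distributional complexity of disjointness. Theoret. Comput. Sci. **106**, 385–390 (1992)
18. Schrijver, A.: New code upper bounds from the Terwilliger algebra and semidefinite programming. IEEE Trans. Inform. Theory **51**, 2859–2866 (2005)
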